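# Mode Detectability of Set-Valued Observers for Switched Nonlinear Systems: A Counterexample and Corrected Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the mode detectability theorem of Khajenejad and Yong (arXiv:2102.10793, Theorem 3), which gives two alternative conditions for a bank of set-valued observers to eliminate every false mode. The theorem is false as stated. A system with one state and two modes satisfies both conditions, and its false mode survives for every choice of observer gains. We then give short, self-contained proofs of two replacements, for Lipschitz systems with bounded noise, states, known inputs and thresholds. The first keeps the original algorithm and requires a rank condition and a lower bound on the amplitude or growth of the unknown input. The second adds a test on the state estimate. For two modes that can produce a common output, it gives a rank condition that is necessary and sufficient for separating them under all unbounded unknown inputs.

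*Keywords:* Mode estimation, Set-valued observers, Switched systems, Unknown inputs

## 1. Introduction

A fault or attack on a control system can be modeled by a hidden mode, which specifies where it acts, and an unknown input, which specifies its size. A multiple-model estimator runs one observer per mode and discards a mode when its residual exceeds a threshold. The question is whether all false modes are eventually discarded.

*Literature review.* Khajenejad and Yong [1] designed such an estimator for nonlinear systems with bounded noise, using the observers of [2]. Their main result, [1, Theorem 3], asserts that all false modes are eliminated under either a singular value condition or an unlimited energy condition. Similar conditions appear in the linear precursor [3]. We are not aware of an earlier correction.

Our tools are standard. Constructing two trajectories with equal outputs is the usual way to prove that attacks or modes cannot be identified [4, 5, 6], and these works give rank or subspace criteria for noise-free linear systems. Mo and Sinopoli [7] studied attacks that have unbounded effects but evade a residual test. Removing an unknown input by a left inverse is a basic step in unknown input observers [8, 2].

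*Contributions.* Our aim was a simpler proof of [1, Theorem 3] at full strength. No such proof exists, because each of its two alternatives is false (Theorem 1). The only qualification concerns the program that selects the gains in [1], which is infeasible as printed. Counting its feasibility as a hypothesis would make the theorem vacuous (Appendix B), so our counterexample allows all gains.

We prove two replacements under different hypotheses. Both assume Lipschitz dynamics, the observer rank condition of [1], and bounded noise, states, known inputs and thresholds.

- Theorem 2 concerns the unchanged algorithm. Under a further rank condition, a false mode is eliminated if the unknown input outgrows a computable rate. When that rate is less than one, it suffices to exceed an explicit level infinitely often.
- Theorem 3 adds one elimination test and assumes bounded estimation radii. For modes that can produce a common output, it characterizes when every unbounded unknown input separates them.

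Both follow from one observation: while a mode survives, its observer is a trajectory of that mode that explains the data with bounded disturbances. We use no lemma of [1], no expansion of the residual over its history, and no derivatives of the vector fields.

*Notation.* $\|\cdot\|$ is the Euclidean or induced norm, $M^\dagger$ is the pseudoinverse, and $\sigma_{\min}(M)$ is the smallest nonzero singular value. The inequality $\|M\zeta\|\ge\sigma_{\min}(M)\|\zeta\|$ holds for all $\zeta$ only when $M$ has full column rank. Empty matrices are allowed.

## 2. Problem Statement

Consider the system

$$
\begin{aligned}
x_{k+1}&=f^q(x_k)+B^qu^q_k+G^qd_k+W^qw_k,\\
y_k&=C^qx_k+D^qu^q_k+H^qd_k+v_k,
\end{aligned}\tag{1}
$$

with state $x_k\in\mathbb R^n$, output $y_k\in\mathbb R^l$, known inputs $u_k^q$, unknown input $d_k\in\mathbb R^p$, and mode $q$ in a finite set. A *run* of mode $q$ is a solution of (1) with

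$$\|w_k\|\le\eta_w,\qquad \|v_k\|\le\eta_v,\qquad \|x_0-\hat x_0\|\le\delta^x_0,$$

where $\hat x_0$ and the bounds are known. The matrices $T_i^q,V_i^q,\Sigma^q,C_i^q,D_i^q,G_i^q$ come from the singular value decomposition of $H^q$ (Appendix A).

**Assumption 1.** The true mode $q^*$ is constant. Each $f^q$ is Lipschitz on $\mathbb R^n$ with constant $L_f^q$, and each $C_2^qG_2^q$ has full column rank.

**Assumption 2.** There are known $R_x,R_u$ such that the true state satisfies $\|x_k\|\le R_x$, and $\|u_k^q\|\le R_u$ for all $k$ and $q$.

A run with $\|x_k\|\le R_x$ for all $k$ is called *admissible*. A mode observer is *sound* if it never eliminates the true mode in an admissible run. Thus, if admissible runs of two modes have the same output, a sound observer eliminates neither mode on that output.

**Problem 1.** Decide whether the conditions of [1, Theorem 3] guarantee that all false modes are eliminated, and find conditions that do.

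## 3. Observer Design

In this section we omit the superscript $q$.

### 3.1. The Multiple-Model Observer

Let $M_1=\Sigma^{-1}$ and $M_2=(C_2G_2)^\dagger$, and let $L$ be any gain. The mode-matched observer of [1, 2] starts at $\hat x_0$ and computes

$$
\begin{aligned}
\hat d_{1,k}&=M_1(T_1y_k-C_1\hat x_k-D_1u_k),\\
\hat x^-_{k+1}&=f(\hat x_k)+Bu_k+G_1\hat d_{1,k},\\
\hat d_{2,k}&=M_2(T_2y_{k+1}-C_2\hat x^-_{k+1}-D_2u_{k+1}),\\
\hat x^\star_{k+1}&=\hat x^-_{k+1}+G_2\hat d_{2,k},\\
r_{k+1}&=T_2y_{k+1}-C_2\hat x^\star_{k+1}-D_2u_{k+1},\\
\hat x_{k+1}&=\hat x^\star_{k+1}+Lr_{k+1}.
\end{aligned}\tag{2}
$$

The input estimate is $\hat d_k=V_1\hat d_{1,k}+V_2\hat d_{2,k}$. Given nonnegative thresholds $\delta_{r,k}$ and radii $\delta_k^x$, we consider two elimination rules.

**Algorithm 1** (from [1]). Eliminate the mode at the first $k\ge1$ with $\|r_k\|>\delta_{r,k}$.

**Algorithm 2.** Eliminate the mode at the first $k\ge1$ with $\|r_k\|>\delta_{r,k}$ or $\|\hat x_k\|>R_x+\delta_k^x$.

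### 3.2. Computation of Thresholds

The following version of the error estimate in [2] supplies sound thresholds. Put

$$
\begin{aligned}
\Phi&=I-G_2M_2C_2, &\theta&=\|(I-LC_2)\Phi\|,\\
\gamma&=L_f+\|G_1M_1C_1\|, &\eta_g&=\|G_1M_1\|\eta_v+\|W\|\eta_w.
\end{aligned}
$$

**Lemma 1.** *Under Assumption 1, define*

$$
\begin{aligned}
\delta^x_{k+1}&=\theta(\gamma\delta_k^x+\eta_g)+\|(I-LC_2)G_2M_2+L\|\eta_v,\\
\delta_{r,k+1}&=\|C_2\Phi\|(\gamma\delta_k^x+\eta_g)+\eta_v.
\end{aligned}
$$

*In every run of the observer's own mode, $\|x_k-\hat x_k\|\le\delta_k^x$ and $\|r_k\|\le\delta_{r,k}$. Hence both algorithms are sound with these sequences, which are bounded if $\theta\gamma<1$. Moreover, a noise-free run of that mode with $x_0=\hat x_0$ gives $r_k=0$ for all $k\ge 1$.*

*Proof.* Let $\tilde x_k=x_k-\hat x_k$ and $g_k=x_{k+1}-\hat x^-_{k+1}-G_2V_2^\top d_k$. Substituting (1) into (2) and using $M_2C_2G_2=I$ gives

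$$
\begin{aligned}
g_k&=f(x_k)-f(\hat x_k)-G_1M_1(C_1\tilde x_k+T_1v_k)+Ww_k,\\
r_{k+1}&=C_2\Phi g_k+(I-C_2G_2M_2)T_2v_{k+1},\\
\tilde x_{k+1}&=(I-LC_2)\Phi g_k-\big((I-LC_2)G_2M_2+L\big)T_2v_{k+1}.
\end{aligned}
$$

Here $\|g_k\|\le\gamma\|\tilde x_k\|+\eta_g$, and $I-C_2G_2M_2$ is an orthogonal projector. The bounds follow by induction. For the last assertion, take $\eta_w=\eta_v=\delta_0^x=0$. ∎

**Remark 1.** The design in [1] requires $\theta<1$. This forces $C_2$ to be injective, since $(I-LC_2)\Phi$ fixes $\ker C_2$. The gain $L=C_2^\dagger$ then gives $\theta=0$. So bounded sound thresholds are available, for a suitable gain, whenever that requirement can be met.

## 4. Mode Detectability

**Definition 1.** The system is *mode detectable along a run* if all false modes are eliminated in finite time in that run.

The elimination time may depend on the run. This is the weakest reading of [1, Definition 2], so a counterexample to it also refutes the uniform reading.

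### 4.1. Failure of the Stated Conditions

Under Assumption 1, and for twice continuously differentiable $f^q$, [1, Theorem 3] asserts that Algorithm 1 achieves mode detectability if either of the following holds.

**(S1)** We have $\|x_k\|\le R_x$ and $\|y_k\|\le R_y$, and for all $q\ne q'$,

$$
\sigma_{\min}(W^{q,q'})>\frac{\bar\delta^{q,tri}_r+\bar\delta^{q',tri}_r+R_y\|T_2^q-T_2^{q'}\|}{\sqrt{R_x^2+\eta_v^2}},
$$

where

$$W^{q,q'}=\begin{bmatrix}C_2^q-C_2^{q'}&T_2^q-T_2^{q'}&-I&I&D_2^q&-D_2^{q'}\end{bmatrix}$$

and $\bar\delta_r^{q,tri}$ is the limit of the threshold $\delta^{q,tri}_{r,k}$ in [1, Theorem 2]. The last term of the numerator is not defined in the statement in [1], and we take it from the proof there.

**(S2)** The state space is bounded, $\sum_k\|d_k\|^2=\infty$, and $T_2^q\neq T_2^{q'}$ for all $q\ne q'$. The Hessian of $f^{q^*}$ is bounded on the state space, and its Jacobian at $0$ has norm less than one.

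**Theorem 1 (Counterexample).** *Let $\hat x_0=2$ and $\eta_w=\eta_v=\eta>0$, and consider*

$$
x_{k+1}=\tfrac12x_k+d_k+w_k,\qquad
y_k=\begin{cases}(d_k,\ \tfrac12x_k)^\top+v_k,&q=1,\\[2pt](\tfrac12x_k,\ d_k)^\top+v_k,&q=2,\end{cases}\tag{3}
$$

*along the noise-free run $q^*=1$, $x_k\equiv2$, $d_k\equiv1$.*

*(a) Assumption 1 and (S2) hold. For any gains with $\theta^1,\theta^2<1$, (S1) also holds with $R_x=3$ and $R_y=2$ once $\eta$ is small enough.*

*(b) Algorithm 1 never eliminates mode 2, whatever the gains and nonnegative thresholds. Neither does any sound observer.*

*Proof.* (a) We have $T_2^1=[0\ \ 1]$ and $T_2^2=[1\ \ 0]$. In both modes, $C_1=0$, $C_2=\frac12$, $G_2$ is empty and $\theta=|1-L/2|$. The map $f(x)=x/2$ has zero Hessian and Jacobian $\frac12$. The state is constant and $\sum_k d_k^2=\infty$. This gives Assumption 1 and (S2).

For (S1), the run has $|x_k|\le3$ and $\|y_k\|\le2$. Also

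$$W^{1,2}=[\,0\ \ {-1}\ \ 1\ \ {-1}\ \ 1\ \ 0\ \ 0\,],$$

so $\sigma_{\min}(W^{1,2})=2$, and likewise for $W^{2,1}$. It therefore suffices that

$$\bar\delta_r^{1,tri}+\bar\delta_r^{2,tri}<6-2\sqrt2.$$

Since $C_1=0$, the matrices $A_k^q$, $F_i^q$, $J_i^q$ of [1, Lemma 1] vanish for $k,i\ge1$. For $k\ge2$, the threshold of [1] thus reduces to $\frac14\delta^x_{k-1}+c\eta$, with $c$ independent of $k$ and $\eta$. The radius $\delta^x_k$ defined in [1, (9)] tends to $|L|\eta/(1-\theta)$. Both limits $\bar\delta_r^{q,tri}$ are therefore constant multiples of $\eta$, and the inequality holds for small $\eta$.

(b) The sequences $x_k\equiv2$, $d_k\equiv1$ form a noise-free run of *each* mode, starting at $\hat x_0$. Both runs have output $y_k\equiv(1,1)^\top$. By Lemma 1, both residuals vanish identically. Both runs are admissible, so a sound observer also keeps both modes. ∎

**Remark 2.** The failure persists under perturbation of the input. Take any noise-free run of mode 1 with $x_0=2$ and $|d_k-1|\le\eta/3\le\frac12$. Then $|d_k-x_k/2|\le2\eta/3$. Mode 2 produces the same output with the same state and input and with $v_k=(d_k-x_k/2)(1,-1)^\top$, whose norm is less than $\eta$.

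**Remark 3.** For (S1), the proof in [1] minimizes $\|W^{q,q'}s\|$ over a ball centered at the origin. It treats the minimum as $\sigma_{\min}(W^{q,q'})$ times the radius, whereas the minimum is zero. For (S2), it applies $\|M\zeta\|\ge\sigma_{\min}(M)\|\zeta\|$ to a matrix with more columns than rows.

### 4.2. Sufficient Conditions for Algorithm 1

**Assumption 3.** The thresholds are bounded: $\delta^q_{r,k}\le\bar\delta_r$ for all $k$ and $q$.

Any bounded thresholds may be used, including those of [1] whenever they are bounded.

Fix a false mode $q$. Unmarked matrices, estimates and known inputs belong to $q$, and starred ones to $q^*$. The signals $x_k,d_k,w_k,v_k$ are those of the true run. Define

$$
\begin{aligned}
\omega&=\|B\|R_u+\|L\|\bar\delta_r,\\
\varepsilon&=(1+L_f^*+\|C^*\|)R_x+\|f^*(0)\|+(\|B^*\|+\|D^*\|+\|D\|)R_u\\
&\qquad+\|W^*\|\eta_w+\eta_v+\|I-C_2L\|\bar\delta_r.
\end{aligned}
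$$

**Lemma 2.** *Let Assumptions 1–3 hold. For $k\ge1$, put*

$$
\omega_k=\hat x_{k+1}-f(\hat x_k)-G\hat d_k,\qquad
e_k=\begin{bmatrix}C\hat x_k+H\hat d_k-H^*d_k\\ G^*d_k\end{bmatrix}.
$$

*If $\|r_k\|,\|r_{k+1}\|\le\bar\delta_r$, then $\|\omega_k\|\le\omega$ and $\|e_k\|\le\varepsilon$.*

*Proof.* By (2), $\omega_k=Bu_k+Lr_{k+1}$, which gives the first bound.

Let $\nu_k=y_k-C\hat x_k-Du_k-H\hat d_k$. By (2) again, $T_1\nu_k=0$ and $T_2\nu_k=(I-C_2L)r_k$. Hence $\|\nu_k\|\le\|I-C_2L\|\bar\delta_r$. Equation (1) for the true mode gives

$$
e_k=\begin{bmatrix}C^*x_k+D^*u_k^*-Du_k+v_k-\nu_k\\ x_{k+1}-f^*(x_k)-B^*u_k^*-W^*w_k\end{bmatrix},
$$

and the second bound follows from the triangle inequality. ∎

Now define

$$
Z=\begin{bmatrix}HV_1&CG_2&-H^*\\0&0&G^*\end{bmatrix},\qquad \bar C=\begin{bmatrix}C\\0\end{bmatrix}.
$$

When $Z$ has full column rank, choose a left inverse of it. Let $K_1,K_2$ be the block rows of this inverse that correspond to the first two block columns of $Z$. Put

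$$
\Pi=I-G_2K_2\bar C,\qquad F(x)=\Pi\big(f(x)-G_1K_1\bar Cx\big).
$$

Choose $\lambda,\mu\ge0$ with $\|F(x)\|\le\lambda\|x\|+\mu$ for all $x$. This is possible because $F$ is Lipschitz. Finally, let

$$
b=\mu+\big(\|\Pi G_1K_1\|+\|G_2K_2\|\big)\varepsilon+\|\Pi\|\omega,\qquad s_k=\sum_{j=0}^{k-1}\lambda^j.
$$

**Theorem 2 (Sufficient Conditions for Mode Detectability).** *Let Assumptions 1–3 hold. Algorithm 1 achieves mode detectability along a run if, for each false mode, $Z$ has full column rank and either of the following holds:*

*(i) $\lambda<1$ and*

$$\sigma_{\min}(Z)\limsup_{k\to\infty}\|d_k\|>\varepsilon+\frac{\|C\|\,b}{1-\lambda};$$

*(ii) $\sup_{k\ge1}\|d_k\|/s_k=\infty$.*

*Proof.* Suppose that a false mode is never eliminated. Then Lemma 2 applies at every $k\ge1$. Since $H\hat d_k=HV_1\hat d_{1,k}$, the definition of $e_k$ reads

$$
Z\begin{bmatrix}\hat d_{1,k}\\0\\d_k\end{bmatrix}=e_k-\bar C\hat x_k.\tag{4}
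$$

Multiplying by $K_1$ and by $K_2$ gives

$$\hat d_{1,k}=K_1(e_k-\bar C\hat x_k),\qquad K_2\bar C\hat x_k=K_2e_k.$$

The second identity, at time $k+1$, says that $\hat x_{k+1}=\Pi\hat x_{k+1}+G_2K_2e_{k+1}$. Moreover, $\bar CG_2$ is the second block column of $Z$, so $K_2\bar CG_2=I$ and $\Pi G_2=0$. Substituting $\hat x_{k+1}=f(\hat x_k)+G_1\hat d_{1,k}+G_2\hat d_{2,k}+\omega_k$ on the right yields

$$
\hat x_{k+1}=F(\hat x_k)+\Pi G_1K_1e_k+G_2K_2e_{k+1}+\Pi\omega_k.\tag{5}
$$

Thus $\|\hat x_{k+1}\|\le\lambda\|\hat x_k\|+b$, and so $\|\hat x_k\|\le\lambda^{k-1}\|\hat x_1\|+bs_{k-1}$. Since $Z$ has full column rank, (4) now gives

$$
\sigma_{\min}(Z)\|d_k\|\le\varepsilon+\|C\|\big(\lambda^{k-1}\|\hat x_1\|+bs_{k-1}\big).
$$

If $\lambda<1$, letting $k\to\infty$ contradicts (i). Dividing by $s_k\ge\max\{1,\lambda^{k-1},s_{k-1}\}$ contradicts (ii). Hence each of the finitely many false modes is eliminated. ∎

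Condition (i) has the form of (S1), with a lower bound on the excitation in place of an upper bound on the state. The next statement is the counterpart of (S2).

**Corollary 1 (Sensor Attacks).** *Let Assumptions 1–3 hold, with $G^q=0$ and $L_f^q<1$ for all $q$. Suppose that $\operatorname{im}H^q\cap\operatorname{im}H^{q'}=\{0\}$ for $q\ne q'$. Then Algorithm 1 achieves mode detectability along every admissible run with unbounded unknown input.*

*Proof.* Since $G^q=0$, Assumption 1 forces each $G_2^q$ to be empty, so each $H^q$ is injective. The range condition then gives $Z$ full column rank. Also $F=f$, so we can take $\lambda=L_f<1$ and apply Theorem 2(i). ∎

**Remark 4.** Unlimited energy does suffice when the other signals have finite energy. Suppose that $Z$ has full column rank, $\lambda<1$, $\mu=0$ and $f^*(0)=0$. Suppose also that the true state, known inputs, noises and thresholds are square summable. If the false mode survives, the formulas in the proof of Lemma 2 make $e_k$ and $\omega_k$ square summable. Then $\hat x_k$ is square summable by (5), and so is $d_k$ by (4).

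### 4.3. An Exact Condition for Algorithm 2

The rate $\lambda$ enters Theorem 2 because the estimate of a false mode can diverge while its residual stays small. Algorithm 2 detects this divergence. Suppose that $\delta_k^x\le\bar\delta^x$ for all $k$, and put $R=R_x+\bar\delta^x$ and

$$
Z_+=\begin{bmatrix}H&-H^*\\0&G^*\\G&0\end{bmatrix},\qquad
\rho=\varepsilon+\omega+\|f(0)\|+(1+L_f+\|C\|)R.
$$

**Theorem 3 (Exact Rank Condition).** *Let Assumptions 1–3 hold, let the radii be bounded by $\bar\delta^x$, and let $q\ne q^*$.*

*(a) Suppose that $Z_+$ has full column rank. If $\sigma_{\min}(Z_+)\|d_k\|>\rho$ for some $k\ge1$, then Algorithm 2 eliminates $q$ by time $k+1$. In particular, it eliminates $q$ in every admissible run of $q^*$ with unbounded unknown input.*

*(b) Suppose that $Z_+$ does not have full column rank, and that $q$ and $q^*$ have admissible runs with a common output. Then there is an admissible run of $q^*$ with unbounded unknown input in which no sound observer eliminates $q$.*

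*Proof.* (a) If $q$ survives through time $k+1$, then $\|\hat x_k\|,\|\hat x_{k+1}\|\le R$, and Lemma 2 applies at time $k$. Hence

$$
\sigma_{\min}(Z_+)\|d_k\|\le\left\|Z_+\begin{bmatrix}\hat d_k\\d_k\end{bmatrix}\right\|
=\left\|\begin{bmatrix}e_k-\bar C\hat x_k\\ \hat x_{k+1}-f(\hat x_k)-\omega_k\end{bmatrix}\right\|\le\rho.
$$

(b) Choose $(\zeta,\zeta^*)\ne0$ with $H\zeta=H^*\zeta^*$, $G\zeta=0$ and $G^*\zeta^*=0$. If $\zeta^*=0$, then $\zeta\in\ker H$, so $\zeta=V_2t$ with $G_2t=0$. Assumption 1 would then give $\zeta=0$. We may therefore normalize $\|\zeta^*\|=1$.

Take the two runs with a common output, and let $t_k=k+\|d_k\|$, where $d_k$ is the input of the run of $q^*$. Add $t_k\zeta^*$ to that input and $t_k\zeta$ to the input of the run of $q$. The states do not change, and both outputs change by $t_kH^*\zeta^*$. The new runs are admissible and have a common output, and the new true input has norm at least $k$. ∎

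A common output exists, for example, when $f(0)=f^*(0)=0$, the known inputs vanish and $\|\hat x_0\|\le\delta_0^x$, since both modes then have the zero run. For modes with a common output, Algorithm 2 with the sequences of Lemma 1 (when bounded) thus handles all unbounded inputs whenever any sound observer does.

**Remark 5.** Assumption 2 bounds $G^*d_k$. The statements about unbounded inputs therefore have content only when $\ker G^*\ne\{0\}$, that is, when some input direction acts on the sensors alone.

## 5. Illustrative Examples

Both examples have $\hat x_0=0$, no known inputs, true mode 1, and outputs

$$
y_k=\begin{cases}(x_k+d_k,\ x_k)^\top+v_k,&q=1,\\ (x_k,\ x_k+d_k)^\top+v_k,&q=2.\end{cases}
$$

**Example 1 (Bounded inputs).** Let both modes obey $x_{k+1}=\frac12x_k+w_k$. Take $\eta_w=\eta_v=\delta_0^x=\eta>0$, $R_x=2\eta$ and $L=1$. Lemma 1 gives $\bar\delta_r=\frac52\eta$. We obtain

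$$\sigma_{\min}(Z)=1,\qquad\lambda=\tfrac12,\qquad\varepsilon=(5+2\sqrt2)\eta,\qquad b=\tfrac52\eta.$$

By Theorem 2(i), mode 2 is eliminated whenever $\limsup_k|d_k|>(5+7\sqrt2)\eta\approx14.9\eta$.

If instead $|d_k|\le\eta$ and $v_k=0$, mode 2 explains the same output with zero input and measurement noise $(d_k,0)^\top$. The level in Theorem 2(i) is thus within a constant factor of the best possible here.

**Example 2 (The growth rate is needed).** Fix $\lambda\ge1$, and let

$$
x_{k+1}=\begin{cases}\frac12x_k+w_k,&q=1,\\ \frac12x_k+1+(\frac12-\lambda)d_k+w_k,&q=2.\end{cases}
$$

For the false mode, $Z$ has orthonormal columns, and the left inverse $Z^\top$ gives $F(x)=\lambda x+1$.

Consider the noise-free true run $x_k=0$, $d_k=s_k$, with output $(s_k,0)^\top$. Since $s_0=0$ and $s_{k+1}=\lambda s_k+1$, mode 2 has the noise-free run $x_k=s_k$, $d_k=-s_k$ with the same output. By Lemma 1 its residual vanishes, so Algorithm 1 never eliminates it.

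This run satisfies (S2) and has unbounded input. Hence (S2) cannot be repaired merely by replacing unlimited energy with unboundedness. Nor can Theorem 2(ii) be weakened to $\liminf_k\|d_k\|/s_k>0$. On the other hand, $Z_+$ has full column rank, so Algorithm 2 with bounded thresholds and radii does eliminate mode 2.

## 6. Conclusion

Neither condition of [1, Theorem 3] guarantees mode detectability. For Lipschitz systems with bounded noise, states, known inputs and thresholds, a surviving mode must explain the data with bounded disturbances. With a rank condition and a sufficiently large unknown input, this gives a short proof of detectability for the original algorithm. With an added state test and bounded radii, it gives an exact criterion for unbounded inputs, for modes that can produce a common output.

## Appendix A. System Transformation

Following [1, 2], write $H=U_1\Sigma V_1^\top$, where $\Sigma$ is invertible and diagonal, and $[U_1\ U_2]$ and $[V_1\ V_2]$ are orthogonal. For $i=1,2$, set

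$$T_i=U_i^\top,\qquad C_i=T_iC,\qquad D_i=T_iD,\qquad G_i=GV_i.$$

Then $T_1H=\Sigma V_1^\top$, $T_2H=0$ and $\ker H=\operatorname{im}V_2$. Also $Gd=G_1V_1^\top d+G_2V_2^\top d$ for every $d$.

## Appendix B. The Gain Selection Program of [1]

The first constraint of the program in [1, Proposition 1(b)] requires a positive semidefinite matrix with diagonal block

$$\tilde{\mathbf M}_1=-\kappa I-\breve Q,\qquad \kappa>0,\quad \breve Q\succeq0.$$

This block is negative definite, so the printed program is infeasible for every system. We regard this as a misprint.

The counterexample does not depend on how it is corrected, since Theorem 1(b) holds for all gains. In fact, for system (3), all the other constraints are satisfied by

$$
P=\kappa=\kappa_1=\kappa_2=4,\quad Y=\Gamma=\varepsilon_1=\varepsilon_2=1,\quad\alpha=\tfrac12,\quad\tilde\Gamma=\breve Q=\breve Z=0,
$$

in the notation of [1], with its performance bound $\rho$ sufficiently large. The first constraint also holds at this point once the sign of $\kappa I$ is reversed. The resulting gain is $L=\frac14$, for which $\theta=\frac78$.
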